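\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}
\usepackage[margin=27mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks
\def\MwSE{{\rm MwSE}}
\def\wcp{\mbox{{\rm w}$C_p$}}
\def\wcs{\mbox{{\rm w}$C_p^*$}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\sd{{\rm sd}}
\def\hb{\hat{\bm{\beta}}}
\def\hp{\hat{\bm{\psi}}}
\def\vt{\bm{\vartheta}}
\def\hv{\hat{\bm{\vartheta}}}

\title{\Large\bf $C_p$ criterion for misspecified marginal structural models\\
and the exact smoothness condition for its existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For marginal structural models, Baba and Ninomiya derived a $C_p$ criterion as an asymptotically unbiased estimator of a mean weighted squared error, assuming that the candidate model and the parametric nuisance models are correct.
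We construct a criterion for this error that allows every candidate to be wrong.
It is asymptotically unbiased when either of the two parametric nuisance models is correct, and unlike the later doubly robust information criterion, it targets the risk under the true propensity score.
We then remove the parametric models and determine when such a criterion exists.
Suppose that the propensity score and the outcome regression have H\"older smoothness $a$ and $b$ in an $s$-dimensional confounder.
Among criteria whose variance has the usual order, uniform asymptotic unbiasedness is attainable if and only if $a+b>s$, which is twice the smoothness needed for root-$N$ estimation.
Otherwise, the smallest worst-case bias has exact order $N^{1-(a+b)/s}$.
For candidates within distance $\delta\ge N^{-1/2}$ of the best fit, the condition becomes $\delta N^{1-(a+b)/s}\to0$.
\end{abstract}

\section{Introduction}\label{sec1}

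A marginal structural model (\citealt{RHB00}) describes how the mean of a potential outcome depends on the treatment.
Since only one potential outcome per subject is observed, it is usually fitted by inverse-probability-weighted estimation (\citealt{RRZ94}) or doubly robust estimation (\citealt{SRR99}).
These methods involve two nuisance functions of the confounder, the propensity score and the outcome regression.

For example, suppose that there are $H$ doses and that the mean outcome is modeled by a polynomial in the dose.
To choose the order in the manner of \citet{Mal73}, we need a statistic whose expectation equals the total squared error of the fit, apart from a term common to all orders and a remainder $o(1)$.
The remainder must be this small because the penalty for one parameter is $O(1)$.
Some of the orders being compared are typically too low, and we would like the property to hold for them as well.

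\citet{Pla13} proposed a criterion for this problem.
\citet{BN16}, whose published version is \citet{BKN17}, defined a mean weighted squared error \MwSE\ and derived the appropriate penalties for it.
Their Theorems 1--3 give the criterion \wcp.
They assume that the candidate and the parametric nuisance models are correct, and they evaluate the expectation of the main term in a stochastic expansion.
The closest later result is the doubly robust criterion of \citet{BN21}, extended to sparse estimation by \citet{Nin22}.
It covers general likelihoods and allows one parametric nuisance model to be wrong.
However, its risk is weighted by the limit of the fitted propensity score, and \citet[Section 3.1]{BN21} remark that the true score does not lead to a practical criterion.
The distinction matters: in Section \ref{sec4}, the risk with the limiting weights prefers a false model to the true one.
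A different line of work proves oracle inequalities for selection or aggregation with a doubly robust loss (\citealt{LD03}, \citealt{LS24}).
Such inequalities do not provide an estimate of the risk with bias $o(1)$.

In this paper, we estimate \MwSE\ with the true weights, for wrong candidates as well as correct ones, and we bound the actual expectations.
Theorem \ref{th2} treats parametric nuisance models.
Theorems \ref{th3} and \ref{th4}, the main results, treat nonparametric nuisance functions and give matching upper and lower bounds for the bias of a criterion.

Several of our tools are borrowed.
Leave-one-out stability is used as in \citet{BE02}, and the parametric bias correction is that of \citet{Que56}.
Our nonparametric statistic is a variant of the higher-order estimators of \citet{Rob08} and \citet{Liu17}.
We claim no novelty for its devices, namely projections at several resolutions, series expansions of inverse Gram matrices and $U$-statistics; see also \citet{AL26} for a related problem with a nonsmooth design density.
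\citet{Rob09} and \citet{Liu17} show that $a+b\ge s/2$ is necessary and sufficient for root-$N$ estimation of a mean potential outcome.
A criterion needs more, an unconditional bias $o(N^{-1})$, and this produces a different threshold.
Our lower bound uses perturbations of the type in \citet{Rob09}, and it bounds a change of expectation by a standard deviation, as \citet{DS23} do in other problems.

Section \ref{sec2} states the model and the conditions on the estimators.
Section \ref{sec3} derives the criteria and the lower bound.
Section \ref{sec4} gives an example, and Section \ref{sec5} discusses another risk function and the limits of the results.
The longer proofs are in Appendix.

\section{Preliminary}\label{sec2}

\subsection{Model and assumptions}\label{sec2_1}

For $h=1,\ldots,H$, where $H\ge2$, let $\bm y^{(h)}\in\mathbb R^m$ be the potential outcome and $t^{(h)}\in\{0,1\}$ the indicator of the $h$-th treatment, with $\sum_ht^{(h)}=1$.
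Let $\bm z\in\mathbb R^s$ be a confounder such that $\bm y^{(h)}\perp t^{(h)}\mid\bm z$ for each $h$.
We observe independent copies $\bm o_1,\ldots,\bm o_N$ of $\bm o=(\bm z,t^{(1)},\ldots,t^{(H)},\bm y)$, where $\bm y=\sum_ht^{(h)}\bm y^{(h)}$.
A subscript $i$ refers to the $i$-th sample.

The regressors of all candidates are collected in matrices $\bm X^{(h)}\in\mathbb R^{m\times p}$, which are known measurable functions of a subvector $\bm v$ of $\bm z$.
If $\bm v$ is empty, they are nonrandom, as in the polynomial example.
We write
\begin{gather*}
e^{(h)}=\P(t^{(h)}=1\mid\bm z),\quad w^{(h)}=t^{(h)}/e^{(h)},\quad
\bm\mu^{(h)}=\E[\bm y^{(h)}\mid\bm z],\quad \bm g^{(h)}=\E[\bm y^{(h)}\mid\bm v],\\
\bm G_i=\sum_h\bm X_i^{(h)\T}\bm X_i^{(h)},\quad \bm G=\E[\bm G_i],\quad
\bm\psi=\sum_h\E[\bm X^{(h)\T}\bm\mu^{(h)}],\quad \bm\beta^*=\bm G^{-1}\bm\psi .
\end{gather*}
Here $e^{(h)}$ always denotes the true propensity score.
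The function $\bm X^{(h)}\bm\beta^*$ is the best approximation of $\bm g^{(h)}$ by the full set of regressors, and we do not assume that the two are equal.

Let $|\cdot|$ denote the Euclidean or operator norm and $\|\cdot\|_2$, $\|\cdot\|_4$ the $L^2$ and $L^4$ norms.
Throughout, for a known constant $B\ge1$, we assume
\begin{align}
e^{(h)}\ge 1/B,\qquad |\bm X^{(h)}|\le B,\qquad \E[|\bm y^{(h)}|^4\mid\bm z]\le B^4,\qquad \bm G\succeq\bm I/B. \tag{C1}
\end{align}
The letters $C$ and $c$ denote positive constants that depend only on the dimensions and the fixed constants in the assumptions.

\subsection{Estimation method}\label{sec2_2}

A fitted candidate is a statistic $\hb\in\mathbb R^p$, with zeros in the coordinates that the candidate omits.
We assume that for each $i$ there is a statistic $\hb_{-i}$ not using $\bm o_i$ such that, for a constant $K$,
\begin{align}
|\hb|\le K,\qquad|\hb_{-i}|\le K,\qquad\|\hb-\hb_{-i}\|_4\le K/N. \tag{C2}
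\end{align}
Normally $\hb_{-i}$ is the estimate recomputed without the $i$-th sample.
In Appendix A.1, we verify (C2) for the inverse-probability-weighted and doubly robust estimators with standard working models and compact parameter sets.
No model needs to be correct for this, and a convex penalty such as the lasso may be added.

The $i$-th martingale difference of $\hb$ with respect to $\bm o_1,\ldots,\bm o_N$ equals that of $\hb-\hb_{-i}$, so its $L^4$ norm is at most $2K/N$.
Burkholder's inequality, $\|\sum_i\bm d_i\|_4^2\le C\sum_i\|\bm d_i\|_4^2$ for martingale differences $\bm d_i$, then gives
\begin{align}
\|\hb-\E[\hb]\|_4\le CN^{-1/2}. \label{conc}
\end{align}

Let $\delta=\delta_N\in[N^{-1/2},1]$.
We call a pair $(\hb,\hb')$ \emph{$\delta$-close} if both members satisfy (C2) and their expectations lie within $K\delta$ of $\bm\beta^*$.
The setting of \citet{BN16} corresponds to $\delta=N^{-1/2}$.
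The choice $\delta=1$ places no restriction on misspecification, since $\bm\beta^*$ is bounded and $K$ may be enlarged.

\section{Proposed model selection criteria}\label{sec3}

\subsection{Mean squared error without correct specification}\label{sec3_1}

The risk of \citet{BN16}, taken with the true weights, is
\begin{align*}
\MwSE(\hb)=\sum_{i=1}^N\sum_{h=1}^H\E\left[w_i^{(h)}|\bm X_i^{(h)}\hb-\bm g_i^{(h)}|^2\right].
\end{align*}
Only differences between candidates matter, so our target is $D=\MwSE(\hb)-\MwSE(\hb')$.
For a $\delta$-close pair, we call a statistic $T$ \emph{valid} if
\begin{align}
\E[T]-D\to0\qquad\mbox{and}\qquad\sd(T)=O(N^{1/2}\delta). \label{valid}
\end{align}
The second requirement is the order of fluctuation of a difference of ordinary $C_p$ values with complete data.
It is $O(1)$ for correct candidates and $O(N^{1/2})$ for wrong ones.

Define
\begin{align*}
L_i(\bm\beta)=\sum_hw_i^{(h)}\left(|\bm X_i^{(h)}\bm\beta|^2-2\bm g_i^{(h)\T}\bm X_i^{(h)}\bm\beta\right),\qquad
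L(\bm\beta)=\bm\beta^\T\bm G\bm\beta-2\bm\beta^\T\bm\psi .
\end{align*}
Since $\E[w^{(h)}\mid\bm z]=1$, we have $\E[L_i(\bm\beta)]=L(\bm\beta)$ and
\begin{align}
\MwSE(\hb)=\sum_i\E[L_i(\hb)]+N\sum_h\E[|\bm g^{(h)}|^2]. \label{risk}
\end{align}
Let $\hp$ be an estimator of $\bm\psi$ common to all candidates, and let $\bm\chi_i=\bm\chi(\bm o_i)$ be square integrable with mean $\bm\psi$.
We define the bias $\bm\Delta=\E[\hp]-\bm\psi$ and the mean-zero remainder $\bm R$ by
\begin{align*}
\hp=\frac1N\sum_i\bm\chi_i+\bm\Delta+\bm R .
\end{align*}
Put $\hat{\bm G}=N^{-1}\sum_i\bm G_i$, $\hat L(\bm\beta)=\bm\beta^\T\hat{\bm G}\bm\beta-2\bm\beta^\T\hp$ and $c_i(\bm\beta)=\bm\beta^\T\bm U_i\bm\beta-2\bm\beta^\T\bm u_i$, where
\begin{align*}
\bm U_i=\sum_h(w_i^{(h)}-1)\bm X_i^{(h)\T}\bm X_i^{(h)},\qquad
\bm u_i=\sum_hw_i^{(h)}\bm X_i^{(h)\T}\bm g_i^{(h)}-\bm\chi_i .
\end{align*}
Both $\bm U_i$ and $\bm u_i$ have mean zero, and for every $\bm\beta$,
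\begin{align}
\sum_iL_i(\bm\beta)=N\hat L(\bm\beta)+\sum_ic_i(\bm\beta)+2N\bm\beta^\T(\bm\Delta+\bm R). \label{ident}
\end{align}
Let $\hat c_i$ be $c_i$ with estimates $(\hat{\bm U}_i,\hat{\bm u}_i)$ in place of $(\bm U_i,\bm u_i)$.
We propose
\begin{align}
\wcs(\hb)=N\hat L(\hb)+\sum_{i=1}^N\left\{\hat c_i(\hb)-\hat c_i(\hb_{-i})\right\}, \label{crit}
\end{align}
and write $T^*=\wcs(\hb)-\wcs(\hb')$.
To evaluate it, assume
\begin{align}
\|\hp-\E[\hp]\|_4\le KN^{-1/2},\qquad\|\hat{\bm U}_i\|_4+\|\hat{\bm u}_i\|_4\le K, \tag{C3}
\end{align}
and put
\begin{align*}
\eta=N^{1/2}\|\bm R\|_2+\frac1N\sum_i\left(\|\hat{\bm U}_i-\bm U_i\|_2+\|\hat{\bm u}_i-\bm u_i\|_2\right).
\end{align*}

We first consider the expectation.
On $|\bm\beta|\le K$, the function $\hat c_i-c_i$ has Lipschitz constant at most $C(|\hat{\bm U}_i-\bm U_i|+|\hat{\bm u}_i-\bm u_i|)$.
By (C2) and the Cauchy--Schwarz inequality, replacing $\hat c_i$ with $c_i$ changes the expected penalty by at most $C\eta$.
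Moreover, $\E[c_i(\hb_{-i})]=0$ by independence, and $N|\E[\hb^\T\bm R]|\le C\eta$ by \eqref{conc} and $\E[\bm R]=\bm0$.
Hence \eqref{risk} and \eqref{ident} give
\begin{align}
\E[\wcs(\hb)]=\MwSE(\hb)-N\sum_h\E[|\bm g^{(h)}|^2]-2N\E[\hb]^\T\bm\Delta+O(\eta). \label{mean}
\end{align}

Next, we consider the variance.
By (C2) and (C3), the penalty has $L^2$ norm at most $C\le CN^{1/2}\delta$.
For the other term, we use
\begin{align*}
\hat L(\hb)-\hat L(\bm\beta^*)=(\hb-\bm\beta^*)^\T\hat{\bm G}(\hb-\bm\beta^*)-2(\hb-\bm\beta^*)^\T(\hp-\hat{\bm G}\bm\beta^*).
\end{align*}
The factors $\hb-\bm\beta^*$, $\hat{\bm G}$ and $\hp-\hat{\bm G}\bm\beta^*$ have means of size at most $K\delta$, $C$ and $|\bm\Delta|$, respectively.
Each differs from its mean by at most $CN^{-1/2}$ in $L^4$, and $\hat{\bm G}$ is bounded.
Expanding around these means, we see that the right-hand side is within $CN^{-1/2}(\delta+|\bm\Delta|)$ of a constant in $L^2$.
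Taking the difference between two candidates proves the following theorem.

\begin{theorem}\label{th1}
Under (C1) and (C3), every $\delta$-close pair satisfies
\begin{align*}
|\E[T^*]-D|\le C(N\delta|\bm\Delta|+\eta),\qquad\sd(T^*)\le CN^{1/2}(\delta+|\bm\Delta|).
\end{align*}
\end{theorem}

Thus the penalty needs only consistent estimates, at any rate.
The difficulty lies in the goodness-of-fit term, where wrong candidates call for $\bm\Delta=o(N^{-1})$.

The penalty reduces to the known one when the candidate is correct.
Suppose that $\bm y^{(h)}=\bm X^{(h)}\bm\beta^*+\bm\varepsilon$ with $\E[\bm\varepsilon\mid\bm v]=\bm0$, that $\bm G=\bm I$, and that
\begin{align}
\bm\chi=\sum_h\bm X^{(h)\T}\left\{\bm\mu^{(h)}+w^{(h)}(\bm y-\bm\mu^{(h)})\right\}. \label{eff}
\end{align}
The gradient of $c_i$ at $\bm\beta^*$ is then $2(\bm\chi_i-\bm G_i\bm\beta^*)$.
Suppose also that $\eta\to0$ and that $\hb-\bm\beta^*=N^{-1}\sum_i(\bm\chi_i-\bm G_i\bm\beta^*)+o(N^{-1/2})$ in $L^2$, which is the usual expansion of the doubly robust estimator.
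Then the expected penalty tends to $2\E[|\bm\chi_i-\bm G_i\bm\beta^*|^2]$.
With $\bar{\bm\varepsilon}=\E[\bm\varepsilon\mid\bm z]$, this equals
\begin{align*}
2\sum_h\E\left[\frac{|\bm X^{(h)\T}\bm\varepsilon|^2-|\bm X^{(h)\T}\bar{\bm\varepsilon}|^2}{e^{(h)}}\right]+2\E\left[\Big|\sum_h\bm X^{(h)\T}\bar{\bm\varepsilon}\Big|^2\right],
\end{align*}
the penalty of \wcp\ in Theorem 3 of \citet{BN16}.

\subsection{Criterion with known propensity scores or parametric working models}\label{sec3_2}

In this subsection, the distribution is fixed and the law of $\bm z$ is arbitrary.
In $\hat{\bm U}_i$ and $\hat{\bm u}_i$, we use any $L^2$-consistent estimates $\hat e^{(h)}\in[1/B,1]$ and $\hat{\bm g}^{(h)}$, with $|\hat{\bm g}^{(h)}|\le B$, computed from the half of the data not containing $\bm o_i$.
Nearest-neighbor regression is $L^2$-consistent for every distribution with a square-integrable response (\citealt{Sto77}).
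We may apply it, on separate subsamples, first to $t^{(h)}$ given $\bm z$ and then to $t^{(h)}\bm y/\hat e^{(h)}$ given $\bm v$.

If the propensity score is known, we take $\bm\chi=\sum_hw^{(h)}\bm X^{(h)\T}\bm y$ and $\hp=N^{-1}\sum_i\bm\chi_i$.
Then $\bm\Delta=\bm R=\bm0$, (C3) holds and $\eta\to0$.

Otherwise, let $e^{(h)}(\bm z;\bm\alpha)$ and $\bm\mu^{(h)}(\bm z;\bm\gamma)$ be working models.
Let $\hv_n$ be an estimator of $\vt=(\bm\alpha,\bm\gamma)$ from $n$ samples, with limit $\vt^*$.
We assume the following regularity condition.
\begin{itemize}
\item[(C4)] Both $\hv_n$ and $\vt^*$ lie in a compact convex set on which $1/e^{(h)}(\bm z;\bm\alpha)$, $\bm\mu^{(h)}(\bm z;\bm\gamma)$ and their parameter derivatives up to order three are uniformly bounded.
For some $\bm\pi_i=\bm\pi(\bm o_i)\in L^4$ with mean zero,
\begin{align*}
\|\hv_n-\vt^*\|_4=O(n^{-1/2}),\qquad\Big\|\hv_n-\vt^*-\frac1n\sum_{i=1}^n\bm\pi_i\Big\|_2=o(n^{-1/2}),
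\end{align*}
and $n\E[\hv_n-\vt^*]$ converges.
There are estimates $\hat{\bm\pi}_i$, bounded in $L^4$, with $\max_i\|\hat{\bm\pi}_i-\bm\pi_i\|_2\to0$.
\end{itemize}
Let $\bm\chi(\bm o;\vt)$ be \eqref{eff} computed from the working models, and let $\tilde{\bm\psi}_n=n^{-1}\sum_{i\le n}\bm\chi(\bm o_i;\hv_n)$.
If either working model is correct, the bias of $\tilde{\bm\psi}_n$ is a constant vector divided by $n$, plus $o(n^{-1})$.
We remove the leading term by setting
\begin{align}
\hp=2\tilde{\bm\psi}_N-\frac{N_1}{N}\tilde{\bm\psi}^{[1]}-\frac{N_2}{N}\tilde{\bm\psi}^{[2]}, \label{jack}
\end{align}
where $\tilde{\bm\psi}^{[1]}$ and $\tilde{\bm\psi}^{[2]}$ are computed separately from two halves of sizes $N_1$ and $N_2$.
Appendix A.2 gives $\bm\chi_i$ and its estimate, and shows that (C3) holds, $\bm\Delta=o(N^{-1})$ and $\eta\to0$.
Theorem \ref{th1} then yields the next result.

\begin{theorem}\label{th2}
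Assume (C1).
Suppose that the propensity score is known, or that (C4) holds and at least one of the two working models is correct at $\vt^*$.
Then $T^*$ is valid for every $\delta$-close pair and every $\delta\in[N^{-1/2},1]$.
In particular, $\E[T^*]-D\to0$ for any two estimators satisfying (C2), whether or not the candidates are correct.
\end{theorem}

\subsection{Criterion without working models}\label{sec3_3}

For $a>0$, we say that a function has smoothness $a$ if its partial derivatives of orders $0,\ldots,\lceil a\rceil-1$ are bounded by $B$, and those of the highest order are H\"older continuous with exponent $a-\lceil a\rceil+1$ and constant $B$.
Smoothness $0$ means measurable and bounded by $B$.
Let $\mathcal P(a,b)$ be the set of distributions satisfying (C1) for which $\bm z$ has a density $f$ on $[0,1]^s$ with $1/B\le f\le B$, each $e^{(h)}$ has smoothness $a$, and each component of $\bm\mu^{(h)}$ has smoothness $b$.
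Neither $f$ nor $\bm X^{(h)}$ needs to be continuous.
We put
\begin{align*}
r=(a+b)/s .
\end{align*}
The cubes of level $j$ are the $k_j=2^{js}$ dyadic cubes of side $2^{-j}$.
Let $\omega_j$ be the sum, over $h$, of the $L^2([0,1]^s)$ distances of $e^{(h)}$, $\bm\mu^{(h)}$ and $\bm g^{(h)}$ from the functions that are constant on these cubes.
For every distribution, $\omega_j\le C$ and $\omega_j\to0$.

Let us construct $\hp$.
An entry $X$ of $\bm X^{(h)}$ can be written as $(X+2B)-2B$.
By linearity, it is therefore enough to estimate $\theta=\E[x\mu]$, where $x=x(\bm z)\in[B,3B]$ is known and $\mu$ is one component of $\bm\mu^{(h)}$.
We drop $h$ and write $y$ for the corresponding component of $\bm y$.
The measure $d\nu=xef\,d\bm z$ has density in $[1/B,3B^2]$, and $\theta=\int(1/e)\mu\,d\nu$.

Fix a nonnegative integer $d\ge\max(a,b)-1$.
Let $V_j$ be the space of functions that are polynomials of degree at most $d$ on each cube of level $j$, and let $\Pi_j$ be the projection onto $V_j$ in $L^2(\nu)$.
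On each such cube, Taylor's theorem approximates $1/e$ and $\mu$ within $C2^{-ja}$ and $C2^{-jb}$.
Hence $\theta_j=\int\Pi_j(1/e)\,\Pi_j\mu\,d\nu$ satisfies
\begin{align}
|\theta-\theta_j|=\left|\int\{1/e-\Pi_j(1/e)\}(\mu-\Pi_j\mu)\,d\nu\right|\le Ck_j^{-r}. \label{trunc}
\end{align}
We estimate $\theta_0$ and the increments $\theta_{j+1}-\theta_j$ separately.

Take a Lebesgue-orthonormal basis $\bm\phi=(\bm\phi_1^\T,\bm\phi_2^\T)^\T$ of $V_1$ whose first block, of length $q$, spans $V_0$.
For a cube $Q$ of level $j$, let $\bm\phi_Q$ be $\bm\phi$ composed with the translation and dilation taking $Q$ onto $[0,1]^s$.
Define
\begin{align*}
\bm Z_Q(\bm o)=k_j1_Q(\bm z)\,x\,(t\bm\phi_Q\bm\phi_Q^\T,\ \bm\phi_Q,\ ty\bm\phi_Q).
\end{align*}
By ignorability, its mean is
\begin{align*}
\bm\zeta_Q=(\bm\Sigma,\bm A,\bm M)=k_j\int_Q(\bm\phi_Q\bm\phi_Q^\T,\ \bm\phi_Q/e,\ \mu\bm\phi_Q)\,d\nu .
\end{align*}
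The eigenvalues of $\bm\Sigma$ lie in $[1/B,3B^2]$, and $\bm A$ and $\bm M$ are bounded.
Using the blocks of $\bm\phi$, we define the following polynomials in $\bm\zeta=(\bm\Sigma,\bm A,\bm M)$:
\begin{gather*}
\bm S=(\det\bm\Sigma_{11})^2\bm\Sigma,\qquad
\tilde{\bm A}=(\det\bm\Sigma_{11})\bm A_2-\bm\Sigma_{21}{\rm adj}(\bm\Sigma_{11})\bm A_1,\\
\tilde{\bm M}=(\det\bm\Sigma_{11})\bm M_2-\bm\Sigma_{21}{\rm adj}(\bm\Sigma_{11})\bm M_1 .
\end{gather*}
Put $F^0(\bm\zeta)=\bm A_1^\T\bm\Sigma_{11}^{-1}\bm M_1$.
Block inversion gives
\begin{align}
F(\bm\zeta)\equiv\bm A^\T\bm\Sigma^{-1}\bm M-F^0(\bm\zeta)=\tilde{\bm A}^\T(\bm S^{-1})_{22}\tilde{\bm M}. \label{schur}
\end{align}
With $Q_0=[0,1]^s$, we have $\theta_0=F^0(\bm\zeta_{Q_0})$ and $\theta_{j+1}-\theta_j=k_j^{-1}\sum_QF(\bm\zeta_Q)$, where $Q$ runs over the cubes of level $j$.
The values $\tilde{\bm A}_Q$ and $\tilde{\bm M}_Q$ at $\bm\zeta_Q$ do not change if, with $\nu$ fixed, we subtract polynomials of degree at most $d$ from $1/e$ and $\mu$.
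Subtracting Taylor polynomials, or averages over $Q$, we obtain
\begin{align}
|\tilde{\bm A}_Q|\le C2^{-ja},\qquad|\tilde{\bm M}_Q|\le C2^{-jb},\qquad
\frac1{k_j}\sum_Q\left(|\tilde{\bm A}_Q|^2+|\tilde{\bm M}_Q|^2\right)\le C\omega_j^2. \label{small}
\end{align}

Next, we replace the inverses with polynomials.
Let $\Lambda=(3B^2)^{2q+1}$ and
\begin{align*}
\bm P_n(\bm S)=\frac1\Lambda\sum_{l=0}^{n-1}\Big(\bm I-\frac{\bm S}\Lambda\Big)^l,\qquad
F_n=\tilde{\bm A}^\T\bm P_n(\bm S)_{22}\tilde{\bm M},\qquad F_n^0=\bm A_1^\T\bm P_n(\bm\Sigma_{11})\bm M_1 .
\end{align*}
Both $F_n$ and $F_n^0$ have degree at most $(2q+2)n$.
All possible values of $\bm\zeta_Q$ lie in a fixed compact set on which $|\bm I-\bm S/\Lambda|<1$ and $|\bm I-\bm\Sigma_{11}/\Lambda|<1$.
By uniform continuity, these norms are at most some $\rho<1$ on a complex polydisc of fixed radius around each $\bm\zeta_Q$.
On these polydiscs,
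\begin{align}
|\bm S^{-1}-\bm P_n(\bm S)|+|\bm\Sigma_{11}^{-1}-\bm P_n(\bm\Sigma_{11})|\le C\rho^n,\qquad|F_n|+|F_n^0|\le C. \label{neu}
\end{align}

For a polynomial $F_n$, let $\mathcal U_Q[F_n]$ be the unbiased estimator of $F_n(\bm\zeta_Q)$ obtained as follows: each monomial is replaced with the corresponding product of coordinates of $\bm Z_Q$, evaluated at distinct samples and averaged over all ordered choices of these samples.
For an integer $J\ge1$, we put $k=k_J$, $n_j=(J-j)^2$ and
\begin{align}
\hat\theta=\mathcal U_{Q_0}[F^0_{n_0}]+\sum_{j=0}^{J-1}\frac1{k_j}\sum_Q\mathcal U_Q[F_{n_j}]. \label{that}
\end{align}
High degrees are thus used only on large cubes, which contain many samples.
We take $k\le\epsilon_0N$ for a small constant $\epsilon_0$, so that all degrees are less than $N$.
From \eqref{trunc}--\eqref{neu},
\begin{align}
|\E[\hat\theta]-\theta|\le Ck^{-r}+C\rho^{J^2}+C\sum_{j<J}\rho^{(J-j)^2}2^{-j(a+b)}\le Ck^{-r}, \label{bias}
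\end{align}
because $\sum_l\rho^{l^2}2^{l(a+b)}<\infty$.

We assemble $\hp$ from the statistics \eqref{that} and take $\bm\chi$ as in \eqref{eff}.
For $\hat{\bm U}_i$ and $\hat{\bm u}_i$, we plug in the histogram estimates of Appendix A.4.
Appendices A.3 and A.4 establish (C3) and the assertions on $\eta$ below.
Together with \eqref{bias} and Theorem \ref{th1}, they prove the following theorem.

\begin{theorem}\label{th3}
Let $a,b\ge0$ and $r=(a+b)/s>0$.
There is a constant $\epsilon_0>0$ such that, for $2^s\le k\le\epsilon_0N$, every distribution in $\mathcal P(a,b)$ and every $\delta$-close pair,
\begin{align*}
|\E[T^*]-D|\le C(N\delta k^{-r}+\eta),\qquad\sd(T^*)\le CN^{1/2}(\delta+k^{-r}),\qquad\eta\le C .
\end{align*}
If $k\to\infty$ and $k/N\to0$, then $\eta\to0$ for each distribution, and uniformly over any subset of $\mathcal P(a,b)$ on which $\omega_j\to0$ uniformly.
\end{theorem}

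Suppose that $\delta N^{1-r}\to0$.
If $k/N$ tends to zero slowly enough, then $N\delta k^{-r}\to0$, and this implies $k^{-r}=o(\delta)$ because $N\delta^2\ge1$.
Hence $T^*$ is valid.
The validity is uniform over $\mathcal P(a,b)$ when $a,b>0$ and $\bm v$ is empty.
For general $\bm v$, it is uniform if in addition the $\bm g^{(h)}$ have some fixed positive smoothness.

The exponents $a$ and $b$ need not be known.
Since exponents above $s+1$ may be lowered to $s+1$, the single choice $d=s$, $k\asymp N/\log N$ gives a valid criterion for all $\delta$ whenever $a+b>s$.
The cases $a=0$ and $b=0$ give a nonparametric form of double robustness: if one nuisance function has smoothness above $s$, the other needs none.

\subsection{Lower bound for all criteria}\label{sec3_4}

We now show that the condition $\delta N^{1-r}\to0$ is necessary, even with nonrandom regressors, binary outcomes and a known confounder distribution.
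Let $m=1$, let $\bm v$ be empty, and let $B\ge2H$.
Fix $\epsilon>0$, and take numbers $g_0^{(h)}\in[-1/2,1/2]$, which may depend on $N$.
Let $\mathcal Q_N$ consist of the distributions in $\mathcal P(a,b)$ for which $\bm z$ is uniform, $y^{(h)}\in\{-1,1\}$ and
\begin{align*}
|e^{(h)}-1/H|\le\epsilon,\qquad|\mu^{(h)}-g_0^{(h)}|\le\epsilon,\qquad|g^{(h)}-g_0^{(h)}|\le\epsilon\delta .
\end{align*}
Two identical estimators have $D=0$, so a lower bound requires that the fitted values differ.
We assume that they do so for the first treatment:
\begin{align}
\bm X^{(1)}\E[\hb-\hb']\ge\delta/K. \label{sep}
\end{align}
In Appendix A.5, we perturb $e^{(1)}$ and $\mu^{(1)}$ on slightly more cubes than there are samples.
Reversing the relative signs of the two perturbations moves the marginal mean, but only cubes with at least two samples carry information about this reversal.
This leads to the following theorem.

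\begin{theorem}\label{th4}
Let $a,b>0$.
Let $(\hb,\hb')$ be any pair that is $\delta$-close and satisfies \eqref{sep} under every distribution in $\mathcal Q_N$.
Then every statistic $T$ with $\sup_{\mathcal Q_N}\sd(T)\le KN^{1/2}\delta$ satisfies
\begin{align*}
\sup_{\mathcal Q_N}|\E[T]-D|\ge cN\delta\min(\delta,N^{-r})-CN^{-\min(a,b)/s}.
\end{align*}
\end{theorem}

Since $K$ is arbitrary and $N\delta^2\ge1$, Theorems \ref{th3} and \ref{th4} show that, for such pairs, a uniformly valid criterion exists if and only if
\begin{align*}
\delta N^{1-(a+b)/s}\to0 .
\end{align*}
For $\delta\asymp N^{-\tau}$ with $0\le\tau\le1/2$, this reads $a+b>(1-\tau)s$.
For nearly correct candidates, $\tau=1/2$, it is the familiar condition $a+b>s/2$ for efficient estimation.
For fixed misspecification, $\tau=0$, it is $a+b>s$.
If $\tau=0$ and $a+b\le s$, Theorem \ref{th3} with $k\asymp N$ attains the lower bound.
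The smallest worst-case bias among statistics with standard deviation $O(N^{1/2})$ therefore has exact order $N^{1-(a+b)/s}$.

\section{Example}\label{sec4}

Let $H=2$, $\bm X^{(1)}=(1,0)$ and $\bm X^{(2)}=(0,1)$, so that $\bm G=\bm I$ and $\bm\beta^*=\bm\psi=(g^{(1)},g^{(2)})^\T$.
We compare the model with two separate means and the model with no treatment effect, in which the means are equal.

First, we see why the goodness-of-fit term has to be changed.
Let $z$ be uniform on $[0,1]$, and let
\begin{align*}
e^{(1)}=3/4-z/2,\qquad y^{(1)}=g+\varepsilon,\qquad y^{(2)}=-g+\varepsilon,
\end{align*}
where $\varepsilon$ is $z-1/2$ plus independent standard Gaussian noise.
We use a constant working propensity score, which is wrong and has limit $1/2$, and a working outcome regression that is linear in $z$ for each treatment, which is correct.
The doubly robust estimates under the two candidates converge to $(g,-g)$ and $(0,0)$, as they should.

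The goodness-of-fit term of \wcp\ is the residual sum of squares weighted by the inverse of the fitted propensity score.
We have $\E[e^{(1)}\varepsilon]=-\E[e^{(2)}\varepsilon]=-1/24$.
Hence its value for the no-effect model minus its value for the true model, divided by $N$, converges in probability to
\begin{align*}
2\E\left[e^{(1)}\{(g+\varepsilon)^2-\varepsilon^2\}\right]+2\E\left[e^{(2)}\{(-g+\varepsilon)^2-\varepsilon^2\}\right]=2g^2-g/3 .
\end{align*}
For $0<g<1/6$, this is negative.
Thus \wcp, or any criterion that adds a penalty $o_{\rm P}(N)$ to the same term, selects the no-effect model with probability tending to one.
By the same calculation, the risk of \citet{BN21} for the whole population, with a Gaussian likelihood of known variance, also prefers that model.
In contrast, the difference in \MwSE\ divided by $N$ tends to $2g^2>0$.
By Theorem \ref{th3} and Chebyshev's inequality, so does the difference in \wcs\ divided by $N$, in probability.

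Second, we check that natural estimators meet the hypothesis of Theorem \ref{th4}.
Take $(g_0^{(1)},g_0^{(2)})=(\delta/2,-\delta/2)$ and $\epsilon=1/8$.
Let $\hb$ and $\hb'$ be the projections of the statistic $\hp$ of Section \ref{sec3_3} onto the unit disc and onto its diagonal $\beta_1=\beta_2$.
They minimize $\hat L$ under the two candidates, and they satisfy (C2) by \eqref{loo} in Appendix.
In $L^2$, they are within $C(N^{-1/2}+k^{-r})$ of the corresponding projections of $\bm\psi$, whose first coordinates differ by $(g^{(1)}-g^{(2)})/2\ge3\delta/8$.
Hence the pair is $\delta$-close and satisfies \eqref{sep} as soon as $\delta$ exceeds a constant multiple of $N^{-1/2}+k^{-r}$.

\section{Discussion}\label{sec5}

\subsection{Risk for an independent copy}

\citet{BN21} evaluate the loss on an independent copy of the data.
For squared error and the true weights, that risk is $N\E[L(\hb)]$ up to a common constant.
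All four theorems hold for it as well.
In Section \ref{sec3_1}, we replace $L_i$ with $L$ and take $\bm U_i=\bm G-\bm G_i$ and $\bm u_i=\bm\psi-\bm\chi_i$, so that \eqref{ident} still holds.
Estimating $\bm G$ and $\bm\psi$ by $\hat{\bm G}$ and $\hp$ adds only $O(N^{-1/2}+|\bm\Delta|)$ to $\eta$.
In Appendix A.5, the terms $L_i-L$ simply vanish.

\subsection{Remaining problems}

We have treated squared error with fixed $p$ and propensity scores bounded away from zero.
The unweighted risk of \citet{BN16} and the general likelihoods and target populations of \citet{BN21} are not covered.
The statistic \eqref{that} is designed to reach the theoretical bound; its constants may be large, and we have not studied it numerically.
Finally, Theorem \ref{th4} concerns unbiased estimation of the risk.
It does not preclude a consistent choice between candidates whose risks differ by order $N$.

\section*{Appendix}

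\subsection*{A.1\quad Verification of (C2)}

Let an estimator minimize $\ell+{\rm pen}$ over a fixed compact convex set, where $\ell$ is a differentiable convex loss and ${\rm pen}$ is a nonrandom convex function.
Let its leave-one-out version minimize $\ell_{-i}+{\rm pen}$.
When $\ell$ is $c$-strongly convex, adding the two first-order optimality conditions shows that the minimizers differ by at most $c^{-1}\sup|\nabla\ell-\nabla\ell_{-i}|$.
Hence (C2) holds if this supremum has $L^4$ norm $O(N^{-1})$ and strong convexity fails with probability $O(N^{-4})$.
We normalize all losses by $1/N$.

Both requirements hold for a multinomial logistic estimator $\hat{\bm\alpha}$ and for treatment-wise least squares estimators $\hat{\bm\gamma}$ over compact convex sets, when their regressors are bounded and have nonsingular second-moment matrices.
Indeed, one sample changes the gradient by at most $C(1+|\bm y_i|)/N$, and Hoeffding's inequality makes the failure probability exponentially small.

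For these models, $1/e^{(h)}(\bm z;\bm\alpha)$ and $\bm\mu^{(h)}(\bm z;\bm\gamma)$ are bounded and Lipschitz in the parameters.
The inverse-probability-weighted loss is $N^{-1}\sum_{i,h}t_i^{(h)}|\bm y_i-\bm X_i^{(h)}\bm\beta|^2/e^{(h)}(\bm z_i;\hat{\bm\alpha})$, and the doubly robust loss is $\bm\beta^\T\hat{\bm G}\bm\beta-2\bm\beta^\T\tilde{\bm\psi}_N$.
Deleting the $i$-th sample changes either gradient by at most
\begin{align*}
C\Big\{\frac{1+|\bm y_i|}N+|\hat{\bm\alpha}-\hat{\bm\alpha}_{-i}|\frac1N\sum_j(1+|\bm y_j|)+|\hat{\bm\gamma}-\hat{\bm\gamma}_{-i}|\Big\}.
\end{align*}
This is $O(N^{-1})$ in $L^4$; for the middle term, we condition on the treatments and confounders and use (C1).
Both Hessians dominate $N^{-1}\sum_{i,h}t_i^{(h)}\bm X_i^{(h)\T}\bm X_i^{(h)}$, whose mean dominates $\bm I/B^2$.
Hoeffding's inequality applies again, and (C2) follows.

\subsection*{A.2\quad Details for Theorem \ref{th2}}

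Let $\mathbb P_n$ denote the sample mean, and put $\bm d_n=\hv_n-\vt^*$ and $\bm\chi^*=\bm\chi(\cdot\,;\vt^*)$.
Write $\partial\bm\chi^*$ and $\partial^2\bm\chi^*$ for the parameter derivatives at $\vt^*$, and put $\bm\Gamma=\E[\partial\bm\chi^*]$.
By ignorability and the correctness of one working model,
\begin{align*}
\E[\bm\chi^*]-\bm\psi=\sum_h\E\left[\bm X^{(h)\T}\Big\{1-\frac{e^{(h)}}{e^{(h)}(\bm z;\bm\alpha^*)}\Big\}\{\bm\mu^{(h)}(\bm z;\bm\gamma^*)-\bm\mu^{(h)}\}\right]=\bm0 .
\end{align*}
The derivatives of $\bm\chi(\bm o;\vt)$ up to order three are bounded by $C(1+|\bm y|)$.
Taylor's theorem and H\"older's inequality therefore give
\begin{align*}
\tilde{\bm\psi}_n=\mathbb P_n\bm\chi^*+\bm\Gamma\bm d_n+(\mathbb P_n\partial\bm\chi^*-\bm\Gamma)\bm d_n+\tfrac12\E[\partial^2\bm\chi^*](\bm d_n,\bm d_n)+\bm r_n,
\end{align*}
with $\E[|\bm r_n|]=O(n^{-3/2})$.
By (C4), $n$ times the expectation of each of the second, third and fourth terms converges.
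Hence $\E[\tilde{\bm\psi}_n]=\bm\psi+\bm b_0/n+o(n^{-1})$ for a constant vector $\bm b_0$, and \eqref{jack} has $\bm\Delta=o(N^{-1})$.

Since $\bm d_n$ is bounded, for $l=1,2$ we have
\begin{align*}
|\bm d_n|^l\,\mathbb P_n(1+|\bm y|)\le C|\bm d_n|^l+C|\bm d_n|^{l-1}\big|\mathbb P_n|\bm y|-\E[|\bm y|]\big| .
\end{align*}
Using this to bound the Taylor remainder of order $l$, we obtain $\|\tilde{\bm\psi}_n-\bm\psi\|_4=O(n^{-1/2})$ and $\|\tilde{\bm\psi}_n-\mathbb P_n\bm\chi\|_2=o(n^{-1/2})$, where $\bm\chi=\bm\chi^*+\bm\Gamma\bm\pi$.
The linear terms in \eqref{jack} add up to $\mathbb P_N\bm\chi$, so $\hp$ satisfies the same two bounds.

Finally, we estimate $\bm\chi_i$ by $\bm\chi(\bm o_i;\hv_N)+\hat{\bm\Gamma}\hat{\bm\pi}_i$, where $\hat{\bm\Gamma}$ is $\mathbb P_N\partial\bm\chi(\cdot\,;\hv_N)$ projected onto a fixed ball containing $\bm\Gamma$.
The matrix $\hat{\bm\Gamma}$ is bounded and consistent.
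By (C4) and H\"older's inequality, the estimates of $\bm\chi_i$ are bounded in $L^4$ and consistent in $L^2$, uniformly in $i$.
Together with the consistency of $\hat e^{(h)}$ and $\hat{\bm g}^{(h)}$, this proves (C3) and $\eta\to0$.

\subsection*{A.3\quad Fluctuation of the statistic \eqref{that}}

Write $F_{n_j}(\bm\zeta)=\sum_I\kappa_{Q,I}(\bm\zeta-\bm\zeta_Q)^I$, where $I$ is a multi-index.
By \eqref{neu} and Cauchy's estimates, $|\kappa_{Q,I}|\le C^l$ when $|I|=l\ge1$, and there are at most $C^l$ such indices.
By multilinearity, $\mathcal U_Q[(\bm\zeta-\bm\zeta_Q)^I]$ is the average, over distinct samples, of a product of $l$ centered coordinates of $\bm Z_Q$.
Thus $\hat\theta-\E[\hat\theta]$ is the sum of
\begin{align*}
Y_{j,I}=\frac1{k_j}\sum_Q\kappa_{Q,I}\,\mathcal U_Q[(\bm\zeta-\bm\zeta_Q)^I],\qquad 1\le l=|I|\le(2q+2)n_j,
\end{align*}
and of the analogous terms from $F^0_{n_0}$, which we treat as a second copy of level $0$.
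In all these terms,
\begin{align}
lk_j\le(2q+2)(J-j)^22^{-(J-j)s}k\le C\epsilon_0N. \label{deg}
\end{align}

\emph{Terms of order $l\ge2$.}
Take $l$ disjoint blocks of $n=\lfloor N/l\rfloor$ samples.
For small $\epsilon_0$, \eqref{deg} gives $n\ge N/(2l)\ge k_j$.
Let $\xi_{Q,1},\ldots,\xi_{Q,l}$ be the means of the $l$ centered coordinates over the respective blocks.
As in \citet{Hoe63}, $Y_{j,I}$ is the average, over all permutations of the data, of
\begin{align*}
Y'=\frac1{k_j}\sum_Q\kappa_{Q,I}\,\xi_{Q,1}\cdots\xi_{Q,l},
\end{align*}
and so $\|Y_{j,I}\|_4\le\|Y'\|_4$.
Each coordinate of $\bm Z_Q$ is bounded by $Ck_j1_Q(\bm z)(1+|y|)$, and $\P(\bm z\in Q)\le B/k_j$.
Its second and fourth moments are therefore at most $Ck_j$ and $Ck_j^3$.
Hence each block mean has fourth moment at most $C(k_j^2/n^2+k_j^3/n^3)\le C(k_j/n)^2$.

Given blocks $2,\ldots,l$, the variable $Y'$ is a centered mean of $n$ independent and identically distributed variables.
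Before centering, each of them is a sum over $Q$ of terms with disjoint supports.
Therefore,
\begin{align*}
\E[Y'^4]\le\frac C{n^2}\,\frac1{k_j}\sum_Q\kappa_{Q,I}^4\,\E[\xi_{Q,2}^4]\cdots\E[\xi_{Q,l}^4],
\end{align*}
which gives
\begin{align}
\sum_{|I|=l}\|Y_{j,I}\|_4\le C^lN^{-1/2}(lk_j/N)^{(l-1)/2}. \label{high}
\end{align}
Here $C$ does not depend on $\epsilon_0$.
We apply \eqref{deg} to all but one of the factors $(lk_j/N)^{1/2}$.
For small $\epsilon_0$, the sum over $l\ge2$ then converges geometrically and is at most $CN^{-1/2}(k_j/N)^{1/2}$.
Summing over $j<J$, the terms of order at least two have total $L^4$ norm at most $CN^{-1/2}(k/N)^{1/2}$.

\emph{Terms of order one.}
These add up to the centered sample mean of
\begin{align*}
\chi^\circ(\bm o)=\nabla F^0_{n_0}(\bm\zeta_{Q_0})^\T\bm Z_{Q_0}(\bm o)+\sum_{j<J}\frac1{k_j}\sum_Q\nabla F_{n_j}(\bm\zeta_Q)^\T\bm Z_Q(\bm o).
\end{align*}
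Put $\chi^{[j]}=x\{\Pi_j\mu+t\,\Pi_j(1/e)\,(y-\Pi_j\mu)\}$.
For $\bm z\in Q$, the derivatives of $\bm A^\T\bm\Sigma^{-1}\bm M$ and $F^0$ at $\bm\zeta_Q$ in the direction $\bm Z_Q(\bm o)/k_j$ are $\chi^{[j+1]}$ and $\chi^{[j]}$, respectively.
Hence, with $F^0$ and $F$ in place of their polynomial approximations, the sum defining $\chi^\circ$ telescopes to $\chi^{[J]}$.

By \eqref{neu} and Cauchy's estimates, the first derivatives of $\bm S^{-1}-\bm P_n(\bm S)$ at $\bm\zeta_Q$ are $O(\rho^n)$.
Thus $|\nabla(F-F_n)(\bm\zeta_Q)|\le C\rho^n(|\tilde{\bm A}_Q|+|\tilde{\bm M}_Q|)$, and similarly $|\nabla(F^0-F^0_n)(\bm\zeta_{Q_0})|\le C\rho^n$.
It follows that
\begin{align*}
|\chi^\circ-\chi^{[J]}|\le C(1+|y|)\Big\{\rho^{J^2}+\sum_{j<J}\rho^{n_j}\sum_Q1_Q(\bm z)(|\tilde{\bm A}_Q|+|\tilde{\bm M}_Q|)\Big\}.
\end{align*}
The functions $\Pi_J\mu$ and $\Pi_J(1/e)$ are bounded by $C$, because $\bm\phi$, $\bm\Sigma^{-1}$, $\bm A$ and $\bm M$ are bounded.
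They are also within $C\omega_J$ of $\mu$ and $1/e$ in $L^2$.
Therefore $\|\chi^\circ\|_4\le C$, and by \eqref{small},
\begin{align*}
\|\chi^\circ-x\{\mu+t(y-\mu)/e\}\|_2\le C\rho^{J^2}+C\sum_{j\le J}\rho^{(J-j)^2}\omega_j .
\end{align*}
Combining all orders and all entries of $\bm X^{(h)}$, we obtain the first half of (C3) and
\begin{align*}
N^{1/2}\|\bm R\|_2\le C\Big\{(k/N)^{1/2}+\rho^{J^2}+\sum_{j\le J}\rho^{(J-j)^2}\omega_j\Big\}.
\end{align*}
The right-hand side is bounded.
If $k\to\infty$ and $k/N\to0$, it tends to zero by dominated convergence, with the uniformity stated in Theorem \ref{th3}.

\emph{Deleting one sample.}
Let $\hp_{-i}$ be computed without $\bm o_i$ and with the same $J$.
The change in $Y_{j,I}$ is $l/N$ times the difference between the average over tuples containing $i$ and the average over tuples not containing $i$.
For the former average, the block argument applies with $\{i\}$ as the distinguished first block, and it gives \eqref{high} without the factor $N^{-1/2}$.
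The latter average obeys \eqref{high} with $N-1$ samples.
Summing as before, and using $\|\chi^\circ\|_4\le C$ for $l=1$, we obtain
\begin{align}
\|\hp-\hp_{-i}\|_4\le C/N. \label{loo}
\end{align}

\subsection*{A.4\quad Estimates in the penalty of Theorem \ref{th3}}

Choose a level $j$ with $k_j\asymp N^{1/2}$, and use the half of the data not containing $\bm o_i$.
On each cube $Q$, let $\hat e^{(h)}$ be the average of $t^{(h)}$, and let $\hat{\bm\mu}^{(h)}$ be the average of $\bm y$ among the samples with $t^{(h)}=1$.
Empty averages are set to zero, and the two estimates are projected onto $[1/B,1]$ and the ball of radius $B$.
On each level-$j$ cube in the coordinates $\bm v$, let $\hat{\bm g}^{(h)}$ be the average of $\hat{\bm\mu}^{(h)}(\bm z)$ over the samples in that cube.

Let $p_Q=\P(\bm z\in Q)$.
After division by $p_Q$, the sample means of $1_Q$, $1_Qt^{(h)}$ and $1_Qt^{(h)}\bm y$ have variances $O(N^{-1/2})$, and the first two have expectations at least $1/B$.
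Hence $\hat e^{(h)}$ and $\hat{\bm\mu}^{(h)}$ differ from the corresponding population ratios by $o(1)$ in probability, uniformly over cubes and distributions.
By boundedness, the same holds in $L^2$.
The population ratios are averages of $e^{(h)}$ and $\bm\mu^{(h)}$ over $Q$ with weights bounded above and below.
Thus both estimates have $L^2$ error at most $C\omega_j+o(1)$.

Within a cube for $\bm v$, the empirical proportions of the cubes $Q$ differ from their conditional probabilities by $O(N^{-1/4})$ in expected $\ell^1$ norm.
So $\hat{\bm g}^{(h)}$ differs by $o(1)$ in $L^2$ from the population average of $\hat{\bm\mu}^{(h)}$ over that cube.
The population average of $\bm\mu^{(h)}$ over the same cube equals that of $\bm g^{(h)}$.
By Jensen's inequality, $\hat{\bm g}^{(h)}$ also has $L^2$ error at most $C\omega_j+o(1)$.

The three estimated functions are bounded and independent of $\bm o_i$.
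With (C1), this gives the second half of (C3) and $\|\hat{\bm U}_i-\bm U_i\|_2+\|\hat{\bm u}_i-\bm u_i\|_2\le C\omega_j+o(1)$, where $o(1)$ is uniform over $\mathcal P(a,b)$.
This completes the proof of Theorem \ref{th3}.

\subsection*{A.5\quad Proof of Theorem \ref{th4}}

\emph{A finite family of distributions.}
Let $P_0$ have uniform $\bm z$, propensity scores $1/H$ and outcomes in $\{-1,1\}$ with $\mu^{(h)}=g_0^{(h)}$.
In this proof, $k$ is the number of cubes at a level chosen so that $C_0N\le k\le2^sC_0N$, where $C_0\ge1$ is fixed at the end.
No constant $C$ below depends on $C_0$.

Take a nonzero smooth function $\varphi$ with compact support in $(0,1)^s$ and $|\varphi|\le1$, which is odd about the center of the cube.
Let $\varphi_Q$ be its translated and dilated copy on $Q$.
For a small constant $c_0\le1/6$, put
\begin{align*}
\sigma_1=c_0k^{-a/s},\qquad\sigma_2=c_0k^{-b/s}\min(1,\delta N^r).
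\end{align*}
Given signs $\lambda_Q,\lambda'_Q\in\{-1,1\}$, we modify $P_0$ on each cube $Q$ by setting
\begin{align*}
e^{(1)}=\frac{1+\lambda_Q\sigma_1\varphi_Q}H,\qquad e^{(2)}=\frac{1-\lambda_Q\sigma_1\varphi_Q}H,\qquad
\mu^{(1)}=g_0^{(1)}-\frac{\lambda'_Q\sigma_2\varphi_Q}{1+\lambda_Q\sigma_1\varphi_Q}.
\end{align*}
The potential outcomes and the treatment are taken to be independent given $\bm z$.
Since $\varphi$ is odd,
\begin{align}
g^{(1)}-g_0^{(1)}=\frac{\Delta_0}k\sum_Q\lambda_Q\lambda'_Q,\qquad
\Delta_0=\sigma_1\sigma_2\int\frac{\varphi^2}{1-\sigma_1^2\varphi^2}\,d\bm z\asymp\sigma_1\sigma_2. \label{shift}
\end{align}
The functions $\varphi$ and $\varphi/(1\pm\sigma_1\varphi)$ have compact support, and their derivatives of each order are bounded uniformly in $\sigma_1$.
By scaling, the perturbations of the propensity scores and of $\mu^{(1)}$ have H\"older norms at most $Cc_0$, of orders $a$ and $b$ respectively.
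Also, $\Delta_0\le2c_0^2\delta$ because $k\ge N$.
Hence, for small $c_0$, the whole family lies in $\mathcal Q_N$.

For $\bm z\in Q$, the density of one observation with respect to $P_0$ is
\begin{align}
1+\lambda_Q\sigma_1\xi+\lambda'_Q\sigma_2\xi',\qquad
\xi=\varphi_Q(t^{(1)}-t^{(2)}),\qquad\xi'=-\frac{\varphi_Qt^{(1)}y}{1+g_0^{(1)}y}. \label{dens}
\end{align}
Since $|\xi|\le1$ and $|\xi'|\le2$, this density lies in $[1/2,3/2]$.

\emph{Change of expectation.}
For $\tau\in[-1,1]$, let $\langle\cdot\rangle_\tau$ denote the average over signs when the pairs $(\lambda_Q,\lambda'_Q)$ are independent with probabilities $(1+\tau\lambda_Q\lambda'_Q)/4$.
We claim that every statistic $Y$ with finite variance satisfies
\begin{align}
|\langle\E[Y]\rangle_1-\langle\E[Y]\rangle_{-1}|\le CNk^{-1/2}\sigma_1\sigma_2\max_{\lambda,\lambda'}\sd(Y). \label{change}
\end{align}
For a function $\Phi$ of the signs, put $\mathcal D_Q\Phi=\frac14\sum_{\lambda_Q,\lambda'_Q}\lambda_Q\lambda'_Q\Phi$, with the other signs held fixed.
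The product rule gives
\begin{align}
\frac d{d\tau}\langle\E[Y]\rangle_\tau=\Big\langle\sum_Q\mathcal D_Q\E[Y]\Big\rangle_\tau. \label{deriv}
\end{align}
Let $\Phi_Q$ be the product of the densities \eqref{dens} over the $N_Q$ samples in $Q$.
Fix all signs and put $W_Q=(\mathcal D_Q\Phi_Q)/\Phi_Q$.
Under the corresponding distribution, $\mathcal D_Q\E[Y]=\E[YW_Q]$.
Given $\bm z_1,\ldots,\bm z_N$, the $W_Q$ are independent, and each has mean $\mathcal D_Q1=0$.
Hence
\begin{align}
\Big|\sum_Q\mathcal D_Q\E[Y]\Big|\le\sd(Y)\Big(\sum_Q\E[W_Q^2]\Big)^{1/2}. \label{cs}
\end{align}
Now $\mathcal D_Q\Phi_Q$ is $\sigma_1\sigma_2$ times the average, over $|x_1|\le\sigma_1$ and $|x_2|\le\sigma_2$, of
\begin{align*}
\frac{\partial^2}{\partial x_1\partial x_2}\prod_{i:\,\bm z_i\in Q}(1+x_1\xi_i+x_2\xi'_i).
\end{align*}
Each factor is affine, so this derivative is at most $2N_Q(N_Q-1)(3/2)^{N_Q-2}$ in absolute value.
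Since $\Phi_Q\ge2^{-N_Q}$, we get $W_Q^2\le\sigma_1^2\sigma_2^2N_Q(N_Q-1)36^{N_Q}$.
The count $N_Q$ is binomial with parameters $N$ and $1/k$, and so
\begin{align*}
\E[N_Q(N_Q-1)36^{N_Q}]=N(N-1)(36/k)^2(1+35/k)^{N-2}\le C(N/k)^2 .
\end{align*}
Substituting this into \eqref{cs} and integrating \eqref{deriv} over $\tau$ proves \eqref{change}.

\emph{Application to the criterion.}
Since $\hb_{-i}$ is independent of $\bm o_i$, we have $\E[(L_i-L)(\hb_{-i})]=0$.
Thus \eqref{risk} can be written as
\begin{align*}
\MwSE(\hb)-N\sum_h(g^{(h)})^2=\E\Big[NL(\hb)+\sum_i\{(L_i-L)(\hb)-(L_i-L)(\hb_{-i})\}\Big].
\end{align*}
Let $L_i^0$ and $L^0$ be $L_i$ and $L$ computed with the propensity scores and means of $P_0$.
Let $Y(\hb)$ be the quantity in the brackets with $L_i^0$ and $L^0$ in place of $L_i$ and $L$.
It is a statistic that does not involve the signs.
We have
\begin{align*}
L(\bm\beta)=L^0(\bm\beta)-2(g^{(1)}-g_0^{(1)})\bm X^{(1)}\bm\beta ,
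\end{align*}
and $(L_i-L)-(L_i^0-L^0)$ has Lipschitz constant at most $C(\sigma_1+\sigma_2)$ on $|\bm\beta|\le K$.
By (C2), the statistic $T^\circ=T-Y(\hb)+Y(\hb')$ therefore satisfies
\begin{align}
\E[T^\circ]=\E[T]-D-2N(g^{(1)}-g_0^{(1)})\bm X^{(1)}\E[\hb-\hb']+O(\sigma_1+\sigma_2), \label{tcirc}
\end{align}
uniformly in the signs.

The minimizer of the quadratic $L^0$ is within $C\Delta_0\le C\delta$ of $\bm\beta^*$, and hence within $C\delta$ of $\E[\hb]$.
Expanding $L^0$ around $\E[\hb]$ and using \eqref{conc}, we get $\sd\{NL^0(\hb)\}\le CN^{1/2}\delta$.
The remaining sum in $Y(\hb)$ is bounded in $L^2$ by (C2).
The same holds for $\hb'$, and so $\sd(T^\circ)\le CN^{1/2}\delta$ throughout the family.

For $\tau=\pm1$, \eqref{shift} gives $g^{(1)}-g_0^{(1)}=\pm\Delta_0$ for every sign pattern with positive probability.
Combining \eqref{sep} and \eqref{tcirc} with \eqref{change} for $T^\circ$, we obtain
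\begin{align*}
\frac{4N\Delta_0\delta}K-2\sup_{\mathcal Q_N}|\E[T]-D|-C(\sigma_1+\sigma_2)
\le\langle\E[T^\circ]\rangle_{-1}-\langle\E[T^\circ]\rangle_1\le CC_0^{-1/2}N\Delta_0\delta .
\end{align*}
We choose $C_0$ so large that $CC_0^{-1/2}\le2/K$.
Then the worst-case bias is at least $N\Delta_0\delta/K-C(\sigma_1+\sigma_2)$.
Since $\Delta_0\ge c\min(\delta,N^{-r})$ and $\sigma_1+\sigma_2\le N^{-\min(a,b)/s}$, the theorem follows.

\end{document}
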